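# DIRECTIONAL DIFFERENTIABILITY OF THE METRIC PROJECTION IN $L^p$ AND ONTO NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

Noll's characterization of the differentiability points of a metric projection is extended in two directions. For a closed convex set in $L^p$, $1<p<\infty$, directional differentiability at an exterior point is equivalent to second order Mosco smoothness at the nearest point, provided both notions are read in a chart built from the Mazur map. The chart is trivial for $p=2$, and for $p\ne2$ both implications fail without it. For an arbitrary closed set, we characterize differentiability in the same sense along an open normal segment whose direction is nonzero almost everywhere, which is no restriction in Hilbert space. In Hilbert space we also characterize the individual points of Fréchet differentiability for arbitrary closed sets.

## 1. Introduction.

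Let $C$ be a nonempty closed subset of a real Banach space $X$, with distance function $d_C$. The *metric projection* assigns to $x\in X$ the set

$$Px=\{y\in C:\|x-y\|=d_C(x)\}.\tag{1.1}$$

Hiriart-Urruty [10] asked for a description of the points at which $P$ is differentiable.

For convex sets in Hilbert space the answer is known. Following work of Holmes [11] and Fitzpatrick and Phelps [9], Noll [15] proved that $P$ is directionally Gâteaux (Fréchet) differentiable at $x\notin C$ exactly when the boundary of $C$ is second order Mosco (Attouch–Wets) smooth at $Px$. See also Do [8] and Borwein and Noll [2].

The closest later work is that of Christof and Wachsmuth [6]. They extend the Gâteaux equivalence to uniformly prox-regular sets in Hilbert space, and they give sufficient conditions in Banach spaces under an a priori Lipschitz estimate. For arbitrary closed sets in $\mathbb R^n$, Kolasiński and Santilli [13] show that differentiability propagates along an initial part of each normal segment. In non-Hilbertian spaces there are results for special sets, such as subspaces and balls [12, 14], but we know of no necessary and sufficient condition for general convex sets. Projections in $L^p$ need not be Lipschitz, and the Hessian of the norm generally defines a different topology.

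We remove both the Hilbert structure and prox-regularity. Let $\bar y\in Px$ and $v=x-\bar y$. We measure increments in $L^p$ through the Mazur map at $v$, and call the resulting notion *Mazur differentiability*. For $p=2$ it is the usual Hadamard directional differentiability. Our main results are these.

* For every closed convex set in $L^p$ and every $x\notin C$, Mazur differentiability is equivalent to second order Mosco smoothness in the same chart (Theorem 3.3). The case $p=2$ is the known theorem.
* For every closed set, if $v\neq0$ almost everywhere, $P$ is Mazur differentiable on the open segment $(\bar y,x)$ exactly when the second order difference quotients of $\|x-\cdot\|^p$ on $C$, taken in that chart, have a convex Mosco limit (Theorem 4.1). Differentiability at $x$ implies this condition, but we do not claim the converse at the endpoint $x$.
* For every closed set in Hilbert space the Fréchet analogue holds (Theorem 5.2), and the individual points with a linear Fréchet derivative are characterized (Corollary 5.3).

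Section 6 draws consequences for ordinary derivatives and settles the question on gauges left open in [15, §4]. Section 7 shows that the chart and the hypothesis on $v$ cannot be omitted, and answers a question from [13].

Several tools are borrowed. The Mazur map and weighted $L^2$ spaces are familiar from equations of $p$-Laplace type [5, 7]. Lemma 2.3 follows the pattern of the Brezis–Lieb lemma [3]. The comparison of two scales in Lemma 3.2 comes from [6, Theorem 2.7]. Adding a squared norm to an indicator function goes back to Asplund [1] and is used in [6, §5.2].

## 2. Differentiability.

Let $(\Omega,\mu)$ be a measure space, $E$ a real Hilbert space with norm $|\cdot|$, and $X=L^p(\mu;E)$ with $1<p<\infty$. A Hilbert space is always regarded as the case where $p=2$ and $\Omega$ is one point of mass one. We use Stechkin's theorem [16]: in a uniformly convex Banach space, such as $X$, the points having a nearest point in a given nonempty closed set are dense.

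Fix $x\notin C$ and $\bar y\in Px$. **After a translation we assume that $\bar y=0$, so that $x=v$.** Then $0\in P(\lambda v)$ for $0<\lambda\le1$, and for all $\lambda>0$ if $C$ is convex.

The maps $Va=|a|^{p/2-1}a$ and $Ja=|a|^{p-2}a$ on $E$ act pointwise on functions. The Mazur map $V:L^p\to L^2$ is a homeomorphism. Put

$$\Omega_1=\{v\ne0\},\qquad \Omega_0=\{v=0\},\qquad Y=L^2(\Omega_1;E)\times L^p(\Omega_0;E).$$

For $t>0$ define a homeomorphism $\Phi_t:X\to Y$ by

$$\Phi_t(y)=\frac{V(v+y)-Vv}{t}\ \text{ on }\Omega_1,\qquad \Phi_t(y)=\frac{y}{t^{2/p}}\ \text{ on }\Omega_0.\tag{2.1}$$

Throughout, $t_n\to0^+$, and a subscript $t_n$ is shortened to $n$.

**Definition 2.1.** $P$ is *Mazur differentiable* at $x$, with derivative $D:Y\to Y$, if $\Phi_n(y_n)\to D\eta$ whenever $t_n\to0^+$, $\Phi_n(h_n)\to\eta$ and $y_n\in P(x+h_n)$.

By Stechkin's theorem such $h_n,y_n$ exist for every $\eta$ and $(t_n)$. Thus $D$ is unique, and a diagonal argument shows that it is continuous. It need not be linear. For $p=2$ we have $\Phi_t(y)=y/t$. If in addition $C$ is convex, then $P$ is nonexpansive and we recover the directional Gâteaux derivative of [15].

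To rewrite the approximation problem, let $i_C$ be the indicator function of $C$, and put

$$k(a)=\tfrac1p\big(|v+a|^p-|v|^p\big)-\langle Jv,a\rangle,\qquad k_\lambda(a)=\lambda k(a/\lambda),$$

$$K_\lambda(y)=\int_\Omega k_\lambda(y)\,d\mu,\qquad K=K_1,\qquad F=i_C-\langle Jv,\cdot\rangle .$$

Expanding $\lambda^{1-p}\|\lambda v+h-y\|^p/p$ gives

$$P(\lambda v+h)=\operatorname*{argmin}_{y}\ \{F(y)+K_\lambda(h-y)\}.\tag{2.2}$$

Since $k$ is convex, $K_\lambda(y)$ is convex in $\lambda$, and

$$K_{\lambda+\nu}(a+b)\le K_\lambda(a)+K_\nu(b).\tag{2.3}$$

On $\Omega_1$ let $e=v/|v|$ and $[a,b]=\langle a,b\rangle-(1-2/p)^2\langle e,a\rangle\langle e,b\rangle$. This is an equivalent inner product on $E$, and $k''(0)(a,b)=[V'(v)a,V'(v)b]$. For $\xi\in Y$ define

$$\kappa(\xi)=\frac12\int_{\Omega_1}[\xi,\xi]\,d\mu+\frac1p\int_{\Omega_0}|\xi|^p\,d\mu,\qquad \kappa_\lambda(\xi)=\lambda\kappa(\xi/\lambda).$$

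The function $\kappa$ is strictly convex, of class $C^1$ and of superlinear growth, so $\kappa':Y\to Y^*$ is onto. By uniform convexity of the two factors of $Y$,

$$\xi_n\rightharpoonup\xi,\quad \kappa(\xi_n)\to\kappa(\xi)\quad\Longrightarrow\quad\xi_n\to\xi .\tag{2.4}$$

Finally, write $\varphi(a)=V(v+a)-Vv$ and $N(a)=(|v|+|a|)^{p-2}|a|^2$, with $N(0)=0$. The following estimates are of a standard type, cf. [7].

**Lemma 2.2.** *For $0<\lambda<\nu$, with constants depending only on $p,\lambda,\nu$,*

$$N(a)\asymp|\varphi(a)|^2\asymp k_\lambda(a)\asymp k_\lambda(a)-k_\nu(a).$$

*In particular, $\Phi_n(y_n)$ is bounded if and only if $K_\lambda(\pm y_n)=O(t_n^2)$, for either sign.*

*Proof.* Write $v=re$ with $r\geq0$ and $|e|=1$. By invariance under isometries we may take $E=\mathbb R^3$ and fix $e$. The four functions are continuous and positively $p$-homogeneous in $(r,a)$. They are positive for $a\ne0$, the last two by strict convexity of $k$.

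For $r=1$, each is a positive definite quadratic form in $a$ plus $O(|a|^3)$. So they are comparable on $|a|\le\delta r$ for some $\delta>0$. The remaining region reduces by homogeneity to the compact set $|a|=1$, $r\le1/\delta$. □

The next lemma says that the chart is asymptotically linear, even when one of two sequences is merely bounded.

**Lemma 2.3.** *Suppose that $\Phi_n(a_n)\to\alpha$ and that $\beta_n=\Phi_n(b_n)$ is bounded. For $s\in\mathbb R$ and $\lambda>0$,*

(i) $\Phi_n(sa_n+b_n)-s\alpha-\beta_n\to0$ *in norm;*

(ii) $t_n^{-2}\big(K_\lambda(a_n-b_n)-K_\lambda(-b_n)\big)=\kappa_\lambda(\alpha-\beta_n)-\kappa_\lambda(\beta_n)+o(1)$;

(iii) $t_n^{-2}\langle J(v+a_n)-Jv,b_n\rangle=\langle\kappa'(\alpha),\beta_n\rangle+o(1)$.

*These statements hold on $\Omega_0$ and on $\Omega_1$ separately.*

*Proof.* We may replace $\alpha$ by $\alpha_n=\Phi_n(a_n)$. On $\Omega_0$ the statements then become identities. On $\Omega_1$ we must show that $t_n^{-2}\int_{\Omega_1}R(a_n,b_n)\,d\mu\to0$, where $R(a,b)$ is any of

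$$|\varphi(sa+b)-s\varphi(a)-\varphi(b)|^2,$$

$$\Big|k_\lambda(a-b)-k_\lambda(-b)-\tfrac1{2\lambda}[\varphi(a),\varphi(a)]+\tfrac1\lambda[\varphi(a),\varphi(b)]\Big|,$$

$$\big|\langle J(v+a)-Jv,b\rangle-[\varphi(a),\varphi(b)]\big|.$$

We claim that for each $\varepsilon>0$ there are $\delta,c>0$ with

$$R(a,b)\le\varepsilon\big(N(a)+N(b)\big)+c\,N(a)\,\mathbf 1_{\{|a|+|b|>\delta|v|\}}.\tag{2.5}$$

As before, take $E=\mathbb R^3$ and $v=re$ with $e$ fixed. Then $R$ is continuous and positively $p$-homogeneous in $(r,a,b)$ for $r\ge0$, and it vanishes when $a=0$. For $r=1$, Taylor's formula gives $R=O((|a|+|b|)^3)$ near the origin. This yields (2.5) on $|a|+|b|\le\delta r$ for small $\delta$.

The remaining region reduces to the compact set $|a|+|b|=1$, $0\le r\le1/\delta$. The subset where $R\ge\varepsilon(N(a)+N(b))$ is compact and misses $\{a=0\}$. Hence $R/N(a)$ is bounded there, which proves (2.5).

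Let $A_n=\Omega_1\cap\{|a_n|+|b_n|>\delta|v|\}$. On $A_n$ we have $|v|^p\le c_\delta(N(a_n)+N(b_n))$, so $\int_{A_n}|v|^p\,d\mu=O(t_n^2)$. On $\Omega_1$ the finite measure $|\alpha|^2\mu$ is absolutely continuous with respect to $|v|^p\mu$. Since $\alpha_n\to\alpha$, it follows that $\int_{A_n}|\alpha_n|^2d\mu\to0$.

Now integrate (2.5) and use Lemma 2.2. The upper limit in question is at most a fixed multiple of $\varepsilon$, and so it is zero. □

**Lemma 2.4.** *Suppose that $\Phi_n(a_n)\to\alpha$ and $\beta_n=\Phi_n(b_n)\rightharpoonup\beta$.*

(a) *The lower limit of $t_n^{-2}K_\lambda(a_n-b_n)$ is at least $\kappa_\lambda(\alpha-\beta)$. The sequence converges to this value if and only if $\beta_n\to\beta$ in norm.*

(b) *If $v\neq0$ a.e. and $\lambda<1$, the same holds for $t_n^{-2}\big(K_\lambda(a_n-b_n)-K(-b_n)\big)$ and the value $\kappa_\lambda(\alpha-\beta)-\kappa(\beta)$.*

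*Proof.* Put $c_n=\Phi_n^{-1}(\beta)$ and $d_n=b_n-c_n$. By Lemma 2.3(i), $\Phi_n(a_n-c_n)\to\alpha-\beta$ and $\Phi_n(d_n)=\beta_n-\beta+o(1)\rightharpoonup0$. Apply Lemma 2.3(ii) to these two sequences on $\Omega_1$, where $\kappa$ is quadratic:

$$t_n^{-2}\int_{\Omega_1}k_\lambda(a_n-b_n)=\frac1{2\lambda}\int_{\Omega_1}[\alpha-\beta,\alpha-\beta]+t_n^{-2}\int_{\Omega_1}k_\lambda(-d_n)+o(1).\tag{2.6}$$

By Lemma 2.2 the term containing $d_n$ is comparable to $\int_{\Omega_1}|\Phi_n(d_n)|^2$. On $\Omega_0$ the chart is linear, and we use weak lower semicontinuity and (2.4). This proves (a).

For (b), subtract from (2.6) its instance $a_n=0$, $\lambda=1$, and use $k_\lambda-k_1\asymp N$. □

**Remark.** The chart belonging to $\lambda v$ is $\lambda^{p/2}\Phi_t(y/\lambda)$ on $\Omega_1$ and $\lambda\Phi_t(y/\lambda)$ on $\Omega_0$. By Lemma 2.3(i) it has the same convergent sequences as $\Phi_t$, with limits related by a fixed isomorphism. We may therefore test Mazur differentiability at $\lambda v$ with the chart $\Phi_t$. We do so, and write $D_\lambda$ for the resulting derivative.

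## 3. Variational Second Derivatives.

Functions $f_t:Y\to(-\infty,\infty]$ *Mosco converge* to $q$ as $t\to0^+$ if, for every $t_n\to0^+$ and $\xi\in Y$:

(M1) there are $\xi_n\to\xi$ with $f_n(\xi_n)\to q(\xi)$;

(M2) $\liminf f_n(\xi_n)\ge q(\xi)$ whenever $\xi_n\rightharpoonup\xi$.

The limit is lower semicontinuous. A sequence as in (M1) is a *recovery sequence*.

Suppose that (M2) holds. Then (M1) is automatic where $q=\infty$. By a diagonal argument, (M1) passes from points $\xi_j$ to $\xi$ if $\xi_j\to\xi$ and $q(\xi_j)\to q(\xi)$. If $q$ is proper, convex and lower semicontinuous, every $\xi\in\operatorname{dom}q$ is such a limit of points of $\operatorname{dom}\partial q$, by the Brøndsted–Rockafellar theorem [4]. In that case *it suffices to verify* (M1) *on* $\operatorname{dom}\partial q$.

**Definition 3.1.** $C$ is *second order Mosco smooth* at $\bar y=0$ with respect to $v$ if the functions $F_t=t^{-2}F\circ\Phi_t^{-1}$ Mosco converge.

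For convex $C$ this is a condition on the boundary. Let $f(w)=\inf_sF(w-sv)$ on the hyperplane $\langle Jv,w\rangle=0$, and $f=\infty$ elsewhere. Up to the factor $\|v\|^p$, this function represents the boundary of $C$ over that hyperplane. If $s_n=O(t_n^2)$, then $\Phi_n(s_nv)\to0$. Hence, by Lemma 2.3(i), $F$ may be replaced by $f$ in the definition. For $p=2$ and a convex body this gives [15, Definition 4.1].

Our first step does not require convexity.

**Lemma 3.2.** *Let $0\in P(\lambda v)$ and $y_t\in P(\lambda v+h_t)$. If $\Phi_t(h_t)\to\eta$ and $\Phi_t(y_t)\to\xi$ as $t\to0^+$, then $m(t)=t^{-2}F(y_t)$ has a finite limit.*

*Proof.* By (2.2), $-K_\lambda(-y_t)\le F(y_t)\le K_\lambda(h_t)$, so $m$ is bounded near $0$.

For $s>0$ let $\sigma_s$ be multiplication by $s$ on $\Omega_1$ and by $s^{2/p}$ on $\Omega_0$. Then $\Phi_t(y_{st})=\sigma_s\Phi_{st}(y_{st})\to\sigma_s\xi$. Comparing $y_t$ with $y_{st}$ in (2.2) and using Lemma 2.4 gives

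$$m(t)+\kappa_\lambda(\eta-\xi)\le s^2m(st)+\kappa_\lambda(\eta-\sigma_s\xi)+o(1).$$

Let $M$ be either $\liminf m$ or $\limsup m$. In both cases the differentiable function $s\mapsto s^2M+\kappa_\lambda(\eta-\sigma_s\xi)$ has a minimum at $s=1$. The vanishing of its derivative determines $M$, so the two limits agree. □

**Theorem 3.3.** *Let $C\subset L^p(\mu;E)$ be closed and convex, $1<p<\infty$, and $x\notin C$. The following are equivalent:*

(1) *$P$ is Mazur differentiable at $x$;*

(2) *$P$ is Mazur differentiable at $\lambda v$ for every $\lambda>0$;*

(3) *for each $\eta$ in a dense set $S\subset Y$ there are $h_t$ such that $\Phi_t(h_t)\to\eta$ and $\Phi_t(P(x+h_t))$ converges in norm as $t\to0^+$;*

(4) *$C$ is second order Mosco smooth at $Px$ with respect to $v$.*

*In this case the limit $q$ of $F_t$ is convex, and*

$$D_\lambda\eta=\operatorname*{argmin}_\xi\ \{q(\xi)+\kappa_\lambda(\eta-\xi)\}.\tag{3.1}$$

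*Proof.* The implications (2) ⇒ (1) ⇒ (3) are immediate.

Assume (4). Since $C$ is convex, $F\ge0=F(0)$, so $q\ge0=q(0)$. Take convex combinations in $X$ of the preimages of two recovery sequences. Lemma 2.3(i), convexity of $F$ and (M2) then show that $q$ is convex. Thus (3.1) has a unique solution $\bar\xi$.

Let $\Phi_n(h_n)\to\eta$, $y_n=P(\lambda v+h_n)$ and $\xi_n=\Phi_n(y_n)$. Comparison with $0$ in (2.2), together with (2.3), gives

$$K_{2\lambda}(-y_n)\le K_\lambda(h_n)+K_\lambda(-h_n)=O(t_n^2).$$

So $(\xi_n)$ is bounded. Consider a subsequence with $\xi_n\rightharpoonup\xi$. Comparison with a recovery sequence for $\bar\xi$ yields

$$\limsup\big(F_n(\xi_n)+t_n^{-2}K_\lambda(h_n-y_n)\big)\le q(\bar\xi)+\kappa_\lambda(\eta-\bar\xi).$$

By (M2) and Lemma 2.4(a), the two summands have lower limits at least $q(\xi)$ and $\kappa_\lambda(\eta-\xi)$. Hence $\xi=\bar\xi$, and both summands converge to these values. Lemma 2.4(a) now gives $\xi_n\to\bar\xi$ in norm. This proves (2) and (3.1).

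Assume (3). For $\eta\in S$ put $y_t=P(x+h_t)$ and $\xi_\eta=\lim\Phi_t(y_t)$. By Lemma 3.2, $m_\eta=\lim t^{-2}F(y_t)$ exists. Define the convex lower semicontinuous function

$$q(\zeta)=\sup_{\eta\in S}\ \big\{m_\eta+\langle\kappa'(\eta-\xi_\eta),\zeta-\xi_\eta\rangle\big\}.$$

Let $z_n\in C$ and $\Phi_n(z_n)\rightharpoonup\zeta$. The optimality condition $\langle J(v+h_n-y_n),z_n-y_n\rangle\le0$ reads

$$F(z_n)\ge F(y_n)+\langle J(v+h_n-y_n)-Jv,\ z_n-y_n\rangle .$$

Here $\Phi_n(h_n-y_n)\to\eta-\xi_\eta$. Divide by $t_n^2$ and apply Lemma 2.3(iii), once with $b_n=z_n$ and once with $b_n=y_n$. Taking the supremum over $\eta\in S$ gives (M2).

In particular $q(\xi_\eta)\le m_\eta$, and the reverse inequality holds by the definition of $q$. So $q$ is proper, (M1) holds at $\xi_\eta$, and $\kappa'(\eta-\xi_\eta)\in\partial q(\xi_\eta)$. Thus $\xi_\eta=T\eta$, where for any $\eta\in Y$ we let $T\eta$ denote the unique minimizer of $q+\kappa(\eta-\cdot)$.

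The maps $T$ and $q\circ T$ are continuous. Indeed, let $\eta_j\to\eta$. Then

$$q(T\eta_j)+\kappa(\eta_j-T\eta_j)\le q(T\eta)+\kappa(\eta_j-T\eta).$$

Since $q$ has a continuous affine minorant, $(T\eta_j)$ is bounded. Weak lower semicontinuity shows that $T\eta_j\rightharpoonup T\eta$ and that the summands on the left converge to $q(T\eta)$ and $\kappa(\eta-T\eta)$. Now (2.4) applies.

As $S$ is dense, (M1) therefore holds on all of $T(Y)$. Since $\kappa'$ is onto, $T(Y)=\operatorname{dom}\partial q$. This proves (4). □

## 4. Nonconvex Sets.

In this section $C$ is any closed set, and $v\ne0$ a.e. Then $Y=L^2(\mu;E)$. We equip it with the inner product $(\xi|\zeta)=\int[\xi,\zeta]\,d\mu$, so that $\kappa_\lambda(\xi)=(\xi|\xi)/(2\lambda)$.

The functions $F_t$ are no longer suitable. For the complement of an open ball in Hilbert space they approach a negative multiple of the squared norm on a hyperplane, which in infinite dimensions is not weakly lower semicontinuous. We use instead

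$$G^\lambda_t(\Phi_t(y))=t^{-2}\big(F(y)+K_\lambda(-y)\big),\qquad G_t=G^1_t .$$

Explicitly,

$$G_t(\Phi_t(y))=\frac{\|x-y\|^p-\|x\|^p}{p\,t^2}+i_C(y)\ \ge 0.\tag{4.1}$$

**Theorem 4.1.** *Let $C\subset L^p(\mu;E)$ be closed, $1<p<\infty$, and let $0$ be a nearest point to $x=v$, where $v\neq0$ a.e. The following are equivalent:*

(1) *$P$ is Mazur differentiable at $\lambda v$ for every $0<\lambda<1$;*

(2) *$P$ is Mazur differentiable at $\lambda_jv$ for some sequence $\lambda_j\in(0,1]$ tending to $1$;*

(3) *$G_t$ Mosco converges to a convex function $g$.*

*In this case, for $0<\lambda<1$,*

$$D_\lambda\eta=\operatorname*{argmin}_\xi\ \{g(\xi)+\kappa_\lambda(\eta-\xi)-\kappa(\xi)\}.\tag{4.2}$$

The choice $\lambda_j=1$ shows that differentiability at $x$ propagates to the whole open segment. No regularity of $C$ is assumed, and $P$ may be empty or multivalued arbitrarily near the segment. The following lemma shows that differentiability itself forces the limit to be convex.

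**Lemma 4.2.** *Suppose that $P$ is Mazur differentiable at $\lambda v$, where $0<\lambda\le1$. Then $G_t^\lambda$ Mosco converges to a convex function $g_\lambda$, and*

$$\psi(\eta)=\sup_\xi\ \{\lambda^{-1}(\eta|\xi)-g_\lambda(\xi)\}\tag{4.3}$$

*is of class $C^1$ with gradient $D_\lambda/\lambda$. The supremum is attained exactly at $D_\lambda\eta$.*

*Proof.* Write $D=D_\lambda$. Given $\eta$, use Stechkin's theorem to choose $h_t$ and $y_t\in P(\lambda v+h_t)$ with $\Phi_t(h_t)\to\eta$. Then $\xi_t=\Phi_t(y_t)\to D\eta$. By Lemmas 3.2 and 2.4, $G_t^\lambda(\xi_t)$ has a finite limit $m_\eta$. For the moment define

$$\psi(\eta)=\lambda^{-1}(\eta|D\eta)-m_\eta,\qquad g_\lambda(\zeta)=\sup_\eta\ \{\lambda^{-1}(\eta|\zeta)-\psi(\eta)\}.$$

If $\zeta_n\rightharpoonup\zeta$, then (2.2) and Lemma 2.3(ii) give

$$G_n^\lambda(\zeta_n)-\lambda^{-1}(\eta|\zeta_n)\ge G_n^\lambda(\xi_n)-\lambda^{-1}(\eta|\xi_n)-o(1)=-\psi(\eta)-o(1).$$

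This proves (M2). It follows that $g_\lambda(D\eta)\le m_\eta$, and the reverse inequality holds by definition. Hence (M1) holds at $D\eta$, and (4.3) holds with the supremum attained at $D\eta$.

So $\psi$ is convex, and $D/\lambda$ is a continuous selection of $\partial\psi$. Therefore $\psi$ is $C^1$. Every maximizer $\xi$ in (4.3) satisfies $\xi/\lambda\in\partial\psi(\eta)$, and so equals $D\eta$. Each point of $\operatorname{dom}\partial g_\lambda$ is a maximizer for some $\eta$. Thus (M1) holds on $\operatorname{dom}\partial g_\lambda$, which suffices. □

*Proof of Theorem* 4.1. Clearly (1) implies (2).

Assume (2), and let $\lambda$ range over those $\lambda_j$ that are at least $1/2$. If $\zeta_n\to\zeta$ in norm, Lemma 2.4 gives

$$G_n^\lambda(\zeta_n)=G_n(\zeta_n)+(\lambda^{-1}-1)\kappa(\zeta)+o(1).$$

So $g(\zeta)=g_\lambda(\zeta)-(\lambda^{-1}-1)\kappa(\zeta)$ is the least value of $\liminf G_n(\zeta_n)$ over such sequences. In particular $g$ does not depend on $\lambda$, and $G_t$ satisfies (M1) with limit $g$. As the pointwise limit of the $g_{\lambda_j}$, the function $g$ is convex.

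Convexity in $\lambda$ gives $K_\lambda-K\le2(1-\lambda)K_{1/2}$. Hence, if $\zeta_n\rightharpoonup\zeta$, there is a constant $c$ independent of $n$ and $\lambda$ such that $G_n(\zeta_n)\ge G_n^\lambda(\zeta_n)-c(1-\lambda)$. Let $n\to\infty$ and then $\lambda\to1$. This proves (M2), and (3) follows.

Assume (3), and fix $\lambda<\nu<1$. We have $g\ge0=g(0)$. The function in (4.2) is strongly convex, so it has a unique minimizer $\bar\xi$. Let $\Phi_n(h_n)\to\eta$, $y_n\in P(\lambda v+h_n)$ and $\xi_n=\Phi_n(y_n)$. By (4.1), (2.3) and (2.2),

$$\begin{aligned}K_\nu(-y_n)-K(-y_n)&\le F(y_n)+K_\lambda(h_n-y_n)+K_{\nu-\lambda}(-h_n)\\&\le K_\lambda(h_n)+K_{\nu-\lambda}(-h_n)=O(t_n^2).\end{aligned}$$

By Lemma 2.2, $(\xi_n)$ is bounded. Consider a subsequence with $\xi_n\rightharpoonup\xi$. Comparison with a recovery sequence for $\bar\xi$ gives

$$\limsup\Big(G_n(\xi_n)+\frac{K_\lambda(h_n-y_n)-K(-y_n)}{t_n^2}\Big)\le g(\bar\xi)+\kappa_\lambda(\eta-\bar\xi)-\kappa(\bar\xi).$$

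By (M2) and Lemma 2.4(b), $\xi=\bar\xi$ and the second summand converges to $\kappa_\lambda(\eta-\xi)-\kappa(\xi)$. The same lemma gives $\xi_n\to\bar\xi$ in norm. This proves (1) and (4.2). □

## 5. Fréchet Derivatives.

Now let $X$ be a Hilbert space and $C$ any closed set. Here $G_t=F_t+\frac12\|\cdot\|^2$. We call $P$ *directionally Fréchet differentiable* at $x$ if there is a continuous positively homogeneous map $D$ such that $\|y-Dh\|=o(\|h\|)$, uniformly over $y\in P(x+h)$. This implies the property in Definition 2.1. If $D$ is linear, $P$ is *Fréchet differentiable*.

Attouch–Wets convergence $f_t\xrightarrow{aw}f$, with $f$ lower semicontinuous, means convergence of the epigraphs in the bounded Hausdorff distances [15, §5]. For functions with a common minorant $-c\|\cdot\|^2$ it amounts to the following. For all $R,\varepsilon>0$ and all small $t$:

(A1) if $\|\xi\|\le R$ and $f(\xi)\le R$, some $\xi'$ has $\|\xi'-\xi\|\le\varepsilon$ and $f_t(\xi')\le f(\xi)+\varepsilon$;

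(A2) the same holds with $f$ and $f_t$ interchanged.

This convergence is preserved by positive factors and by adding multiples of $\|\cdot\|^2$.

**Lemma 5.1.** *If $P$ is directionally Fréchet differentiable at $x$, then $G_t\xrightarrow{aw}g$, where $g=g_1$ is the convex function of Lemma* 4.2.

*Proof.* The conjugate of $G_t$ is the continuous convex function

$$\psi_t(\eta)=\frac{\|x+t\eta\|^2-d_C(x+t\eta)^2}{2t^2}.\tag{5.1}$$

If $t\xi\in P(x+t\eta)$, then $\psi_t(\eta)=\langle\eta,\xi\rangle-G_t(\xi)$ and $\xi\in\partial\psi_t(\eta)$. Fix an open ball about $0$ and $\varepsilon>0$. For small $t$, at a dense set of points $\eta$ of this ball, $\psi_t$ therefore has a subgradient within $\varepsilon$ of $D\eta=\nabla\psi(\eta)$.

For any $\eta$ in the ball, choose such points close to $i\eta/m$, $0\le i\le m$. Sum the subgradient inequalities between consecutive points, in both directions. Let the points tend to $i\eta/m$, and then let $m\to\infty$. Since $D$ is continuous and $\psi_t(0)=\psi(0)=0$, we obtain $|\psi_t(\eta)-\psi(\eta)|\le\varepsilon\|\eta\|$. So $\psi_t\to\psi$ uniformly on bounded sets.

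Let $\|\xi\|\le R$ and $\delta>0$. Let $\zeta$ minimize $g+\|\cdot-\xi\|^2/(2\delta)$, and put $\eta=(\xi-\zeta)/\delta\in\partial g(\zeta)$. Then $\zeta=D\eta$. Since $g\ge0=g(0)$, we have $\|\eta\|\le R/\delta$. For fixed $R$ and $\delta$, the error terms below are uniform in $\xi$.

If $g(\xi)\le R$, then $g(\zeta)\le g(\xi)$ and $\|\xi-\zeta\|^2\le2\delta R$. Choose $\eta'$ sufficiently close to $\eta$ such that some $t\xi'\in P(x+t\eta')$ exists. Then $\xi'=\zeta+o(1)$, and

$$G_t(\xi')=\langle\eta',\xi'\rangle-\psi_t(\eta')=g(\zeta)+o(1).$$

If instead $G_t(\xi)\le R$, then

$$G_t(\xi)\ge\langle\eta,\xi\rangle-\psi_t(\eta)=g(\zeta)+\delta^{-1}\|\xi-\zeta\|^2-o(1).$$

Taking $\delta$ small gives (A1) and (A2). □

**Theorem 5.2.** *Let $C$ be a closed subset of a Hilbert space, $x\notin C$ and $0\in Px$. Then $P$ is directionally Fréchet differentiable at $\lambda x$ for every $0<\lambda<1$ if and only if $G_t$ converges in the Attouch–Wets sense to a convex function.*

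*Proof.* For necessity, apply Lemma 5.1 at $\lambda x$. It shows that $\lambda F_t+\frac12\|\cdot\|^2$ has a convex Attouch–Wets limit. Hence $F_t\xrightarrow{aw}q$, where $\lambda q+\frac12\|\cdot\|^2$ is convex for every $\lambda<1$, and so also for $\lambda=1$.

Conversely, let $G_t\xrightarrow{aw}g$ with $g$ convex. Then $g\ge0=g(0)$. Fix $\lambda<1$ and put

$$u_\eta(\xi)=\tfrac12(\lambda^{-1}-1)\|\xi\|^2-\lambda^{-1}\langle\eta,\xi\rangle .$$

The minimizer $D\eta$ of the strongly convex function $g+u_\eta$ is Lipschitz in $\eta$.

Let $(\eta_n)$ be bounded and $t_n\xi_n\in P(\lambda x+t_n\eta_n)$, so that $\xi_n$ minimizes $G_n+u_{\eta_n}$. Comparison with $0$ bounds $\xi_n$, $G_n(\xi_n)$, $D\eta_n$ and $g(D\eta_n)$. By (A2) at $\xi_n$ and (A1) at $D\eta_n$, there are $\xi_n'=\xi_n+o(1)$ with

$$(g+u_{\eta_n})(\xi_n')\le(G_n+u_{\eta_n})(\xi_n)+o(1)\le(g+u_{\eta_n})(D\eta_n)+o(1).$$

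Strong convexity gives $\xi_n-D\eta_n\to0$. In particular $D$ is the Hadamard directional derivative, so it is positively homogeneous. Since $(\eta_n)$ was any bounded sequence, $D$ is a directional Fréchet derivative. □

A *generalized quadratic form* is a function that is a quadratic form, of any sign, on a linear subspace and equals $+\infty$ elsewhere.

**Corollary 5.3.** *In the setting of Theorem* 5.2, *let $\rho=\sup\{\lambda:0\in P(\lambda x)\}$. Then $P$ is Fréchet differentiable at $x$ if and only if $\rho>1$ and $F_t$ converges in the Attouch–Wets sense to a generalized quadratic form. In this case $P$ is Fréchet differentiable at $\lambda x$ for every $0<\lambda<\rho$.*

*Proof.* Suppose that $P$ has a linear Fréchet derivative $D$ at $x$. Since $D=\nabla\psi$, it is symmetric and nonnegative, and $\psi(\eta)=\frac12\langle D\eta,\eta\rangle$. Its conjugate $g$ is a generalized quadratic form with domain the range of $D^{1/2}$. By Lemma 5.1, $F_t\xrightarrow{aw}g-\frac12\|\cdot\|^2$.

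Moreover, $\psi_1(\eta)=\|\eta\|^2\psi_{\|\eta\|}(\eta/\|\eta\|)=O(\|\eta\|^2)$ near $0$. Together with (5.1), this gives $\psi_1\le c\|\cdot\|^2$ everywhere, for some $c>0$. Hence $G_1\ge\|\cdot\|^2/(4c)$. Thus $F+\|\cdot\|^2/(2\lambda)\ge0$ for some $\lambda>1$, which by (2.2) means that $\rho>1$.

Conversely, let $F_t\xrightarrow{aw}q$ with $q$ generalized quadratic, and let $0<\nu<\rho$. Then $\nu q+\frac12\|\cdot\|^2$ is a nonnegative generalized quadratic form, hence convex. Apply Theorem 5.2 at $\nu x$. The derivatives obtained there solve quadratic minimization problems and are therefore linear. Finally let $\nu\to\rho$. □

## 6. Applications.

We first relate Theorem 3.3 to ordinary derivatives. Put $Lw=V'(v)w$ on $\Omega_1$, so that $|Lw|^2\asymp|v|^{p-2}|w|^2$.

For $p>2$, the superposition operator $V:L^p\to L^2$ is Fréchet differentiable. Hence $L:X\to L^2(\Omega_1;E)$ is bounded, and

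$$w_t\to w\text{ in }X\quad\Longrightarrow\quad\Phi_t(tw_t)\to(Lw,0).\tag{6.1}$$

For $p<2$, the operator $V^{-1}:L^2\to L^p$ is Fréchet differentiable. Hence $L^{-1}:L^2(\Omega_1;E)\to X$ is bounded, functions being extended by zero, and

$$\xi_n=\Phi_n(y_n)\text{ bounded}\quad\Longrightarrow\quad y_n/t_n-L^{-1}(\xi_n|_{\Omega_1})\to0\text{ in }X.\tag{6.2}$$

The range of $L^{-1}$ is

$$W=\Big\{w\in X:\ w=0\text{ on }\Omega_0,\ \int_{\Omega_1}|v|^{p-2}|w|^2d\mu<\infty\Big\}.$$

For $w\in W$, Lemma 2.2 and dominated convergence give $\Phi_t(tw)\to(Lw,0)$.

**Corollary 6.1.** *Let $C$ be closed and convex, and $x\notin C$.*

(a) *Let $p>2$. If $C$ is second order Mosco smooth at $Px$ with respect to $v$, then $z\mapsto V(z-Pz)\in L^2$ is directionally Gâteaux differentiable at $x$. If $v\ne0$ a.e., the converse holds, and both properties follow from directional Gâteaux differentiability of $P$ at $x$.*

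(b) *Let $p<2$. If $C$ is second order Mosco smooth at $Px$ with respect to $v$, then $(P(x+th)-Px)/t$ converges in the norm of $L^p$ as $t\to0^+$, for every $h\in W$.*

*Proof.* For (a), put $y_t=P(x+th)$. The difference quotient of $z\mapsto V(z-Pz)$ equals $\Phi_t(th-y_t)$ on $\Omega_1$ and $V\Phi_t(th-y_t)$ on $\Omega_0$. By (6.1) and Lemma 2.3(i), it converges exactly when $\Phi_t(y_t)$ does. By (6.1), this happens whenever $y_t/t$ converges in $X$.

If $v\neq0$ a.e., the range of $L$ is dense in $Y$, since it contains the bounded functions supported on the sets $\{\varepsilon<|v|<1/\varepsilon\}$. So Theorem 3.3 gives all of (a). Part (b) follows from Theorem 3.3 and (6.2). □

Linear subspaces always satisfy the criterion, whatever the zeros of $v$. Since the chart is nonlinear, this needs proof.

**Theorem 6.2.** *Let $C$ be a closed linear subspace of $L^p(\mu;E)$, $1<p<\infty$. Then $P$ is Mazur differentiable at every $x\notin C$.*

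*Proof.* The case $p=2$ is trivial. Since $Jv$ annihilates $C$, the function $F_t$ is the indicator of $\Phi_t(C)$. We show that it Mosco converges to the indicator of $M_1\times M_0$, where

$$\begin{aligned}&M_1=\overline{L(C)},&&M_0=\{w|_{\Omega_0}:w\in C,\ w=0\text{ on }\Omega_1\}&&(p>2),\\&M_1=L(C\cap W),&&M_0=\overline{\{w|_{\Omega_0}:w\in C\}}&&(p<2).\end{aligned}$$

For the vectors $w$ defining $M_1$ we know that $\Phi_t(tw)\to(Lw,0)$. For those defining $M_0$ we have $\Phi_t(t^{2/p}w)\to(0,w|_{\Omega_0})$. This is trivial if $p>2$. If $p<2$, it follows by dominated convergence from

$$t^{-2}N(t^{2/p}w)\le\min\{|w|^p,\ t^{4/p-2}|v|^{p-2}|w|^2\}\quad\text{on }\Omega_1 .$$

Adding by Lemma 2.3(i) and taking closures gives (M1) on $M_1\times M_0$.

For (M2), let $y_n\in C$ and $\xi_n=\Phi_n(y_n)\rightharpoonup(\xi',\xi'')$. If $p<2$, then $\xi'\in M_1$ by (6.2), and clearly $\xi''\in M_0$.

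If $p>2$, then $N(a)\ge\max\{|v|^{p-2}|a|^2,|a|^p\}$. So $Ly_n/t_n$ is bounded in $L^2$ and $t_n^{-2/p}y_n$ is bounded in $X$. For small $\delta$ let $A_n=\Omega_1\cap\{|y_n|>\delta|v|\}$. On $\Omega_1\setminus A_n$ we have $|Ly_n/t_n-\xi_n|\le c\delta|\xi_n|$. As in Lemma 2.3, the norm on $A_n$ of each fixed $L^2$ function tends to zero. Hence $Ly_n/t_n\rightharpoonup\xi'$, and $\xi'\in M_1$.

Finally, a weak cluster point $w\in C$ of $t_n^{-2/p}y_n$ equals $\xi''$ on $\Omega_0$. It satisfies $Lw=0$, because $\|L(t_n^{-2/p}y_n)\|=O(t_n^{1-2/p})$. So $\xi''\in M_0$, and Theorem 3.3 applies. □

The remark following [15, Definition 4.1] leaves open whether the criterion can be expressed through the gauge when the derivative is nonlinear. It can. Here we do not translate $Px$ to the origin.

**Corollary 6.3.** *Let $C$ be a closed convex set in a Hilbert space, with $0$ in its interior and gauge $\gamma$. Let $x\notin C$, $y=Px$ and $u=(x-y)/\langle x-y,y\rangle$. Then $P$ is directionally Gâteaux differentiable at $x$ if and only if the quotients*

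$$\Delta_t(w)=t^{-2}\big(\gamma(y+tw)-1-t\langle u,w\rangle\big)$$

*Mosco converge.*

*Proof.* Since $u\in\partial\gamma(y)$, we have $\Delta_t\ge0$. Let $m_t=\Delta_t+i_{u^\perp}$. Put $w^\circ=w-\langle u,w\rangle y\in u^\perp$ and $\theta=1+t\langle u,w\rangle$. For $\theta>0$, homogeneity of $\gamma$ gives

$$\Delta_t(w)=\theta\,m_t(w^\circ/\theta).$$

As $\theta\to1$ uniformly on bounded sets, $\Delta_t$ Mosco converges if and only if $m_t$ does. Recovery sequences are transferred by $w_n\mapsto w_n^\circ/\theta_n$ and by $z_n\mapsto(1+t_n\langle u,w\rangle)z_n+\langle u,w\rangle y$.

Up to a positive factor, $F_t(w)=i_C(y+tw)-\langle u,w\rangle/t$, and this function majorizes $\Delta_t$. Let $\|w\|\le R$. If $F_t(w)\le R$, then $\langle u,w\rangle=O(t)$. Hence $w^\circ/\theta=w+O(t)$ and $m_t(w^\circ/\theta)\le F_t(w)+o(1)$.

If $m_t(w)\le R$, write $(y+tw)/\gamma(y+tw)=y+tw'$. Then $w'=w+O(t)$ and $F_t(w')=m_t(w)/(1+t^2m_t(w))\le m_t(w)$.

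So $F_t$ Mosco converges if and only if $m_t$ does. Apply Theorem 3.3. □

## 7. Examples.

The first two examples show that, for every $p\ne2$, both implications of Theorem 3.3 fail if $\Phi_t(y)$ is replaced by $y/t$.

**Example 1.** For a closed subspace $C$, the ordinary second order difference quotients of $F$ all equal $i_C$, so they converge. Yet $P$ need not be directionally Gâteaux differentiable. In $L^p(-1,1)$ take $v(s)=\operatorname{sgn}(s)|s|^{1/(2|p-2|)}$.

For $p>2$ let $C=\{y:\int yJv=\int y=0\}$, so that $Pv=0$. The residual $r_t=v+t-P(v+t)$ satisfies $\int r_t=2t$ and $Jr_t\in\operatorname{span}\{Jv,1\}$. Suppose that $(r_t-v)/t\to w$ in $L^p$. Then $\int w=2$, and differentiating $Jr_t$ gives $w=av+b|s|^{-1/2}$. Since $w\in L^p$, we have $b=0$. Hence $\int w=0$, a contradiction.

For $p<2$ let $C$ consist of the constants, and let $h=|s|^{-1/2}\in L^p$. Again $Pv=0$, and $c_t=P(v+th)$ solves $\int J(v+th-c_t)=0$. Suppose that $c_t\le Mt$ along a sequence $t\to0^+$, with $M>0$. Then

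$$0\ge\int t^{-1}\big(J(v+t(h-M))-Jv\big).$$

The integrands are bounded below by $-cM|s|^{-1/2}$. Fatou's lemma gives $0\ge(p-1)\int|s|^{-1/2}(|s|^{-1/2}-M)=\infty$, which is absurd. So $c_t/t\to\infty$.

**Example 2.** Let $f$ interpolate $s^2$ linearly between the points $\pm2^j$, $j\in\mathbb Z$, with $f(0)=0$. In $\ell_p^2$ take $C=\{y:y_1\le-f(y_2)\}$ and $x=(1,0)$. The quotients $f(ts)/t^2$ are locally equi-Lipschitz and do not converge at $s=1$. So they have no Mosco limit.

For small $h$, the point $y=P(x+h)$ satisfies

$$y_1=-f(y_2),\qquad J(h_2-y_2)\in J(1+h_1-y_1)\,\partial f(y_2).$$

Hence $y_2$ lies between $0$ and $h_2$, and $|h_2-y_2|^{p-1}\asymp|y_2|$. It follows that $y=o(\|h\|)$ if $p>2$, and $y=(0,h_2)+o(\|h\|)$ if $p<2$. In both cases $P$ is Fréchet differentiable at $x$.

**Example 3.** The hypothesis $v\ne0$ a.e. cannot be dropped from Theorem 4.1. Let $p<2$, $X=\ell_p^3$, $x=(1,0,0)$ and $C=\{y:y_2=y_3,\ \|x-y\|=1\}$. Then $G_t$ is the indicator of $\Phi_t(C)$. Near $0$ the points of $C$ satisfy $y_1=O(|y_2|^p)$. So $G_t$ Mosco converges to the indicator of the line $\{(0,s,s)\}$, which is convex.

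Suppose that $P$ is Mazur differentiable at $\lambda x$, $0<\lambda<1$, and let $\eta=(0,1,-1)$. Then $D_\lambda\eta$ lies on this line. The isometry $y\mapsto(y_1,-y_3,-y_2)$ preserves $C$, $x$ and $\eta$, and reverses the line. Hence $D_\lambda\eta=0$.

Since $F(y)=-K(-y)$ on $C$, passing to the limit in (2.2) shows that $s=0$ minimizes

$$\lambda^{1-p}\big(|1-s|^p+|1+s|^p\big)-2|s|^p .$$

This is false for $p<2$.

**Example 4.** For a closed set $C\subset\mathbb R^n$ and $\sigma>1$, let $C_\sigma$ consist of the exterior points whose normal segment can be prolonged by the factor $\sigma$. On a given normal segment, let $\underline r$ be the supremum of the numbers $\sigma r$ such that $C_\sigma$ has Lebesgue density one at the point at distance $r$. Put $\underline r=0$ if there are none.

Kolasiński and Santilli [13, Theorem 1.5] propagate differentiability within distance $\underline r$. They ask whether it always fails on the rest of the normal segment. For the Euclidean norm, Corollary 5.3 propagates it along the whole open segment, and the following set gives a negative answer.

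Choose a sequence $R_j\ge2^{-j}$, $j\ge1$, that is dense in $(0,\infty)$. Divide each interval $\pm[1/(m+1),1/m]$, $m\ge1$, into consecutive subintervals of relative lengths $2^{-j}$. Over the $j$th subinterval, let the graph of $f$ be the short circular arc of radius $R_j$ that joins its endpoints below the axis. Put $f=0$ elsewhere. Then $f$ is continuous and $-cs^4\le f(s)\le0$.

Let $C=\{(s,u):u\le f(s)\}$ in the Euclidean plane, and $v=(0,1)$. Then $\rho=\infty$, and $F_t$ converges in the Attouch–Wets sense to the indicator of the horizontal axis. By Corollary 5.3, $P$ is Fréchet differentiable at every point $(0,r)$, $r>0$.

Given $r>0$ and $\sigma>1$, choose $j$ with $r<R_j<\sigma r$. The open circular sectors spanned by the arcs of index $j$ have density $2^{-j}(1-r/R_j)>0$ at $(0,r)$. Their normal segments end at the centres of the arcs, so near $(0,r)$ these sectors miss $C_\sigma$. Hence $\underline r=0$ on this ray, although $P$ is differentiable along all of it.
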